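# Competing with Every Sum-Product Network under Certified Data Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified removal makes a model look as if it had been retrained without a deleted record, but it says nothing about the quality of the model. For sum-product networks (SPNs) of unknown structure, no efficient learner with a quality guarantee is known, even without deletions. We give a learner whose log-loss, on every data distribution over $d$ variables, is within $\alpha$ per variable of the best SPN of size $s$. The depth and the structure of the SPN are unrestricted. For a fixed alphabet, training takes time $d^{O(\log s/\alpha)}$, and the sample size and the model size are $s^{O(1/\alpha)}$. The learner is differentially private and supports exact removal, usually in constant time. The exponent of the running time is optimal for statistical query algorithms. The output is an autoregressive model, and we prove that achieving the same guarantee with an SPN as output is NP-hard.

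## 1 Introduction

Privacy law lets people withdraw their data, and a model trained on that data should then forget it as well. Certified removal [1] formalizes this by comparing the updated model with a retrained one. Becker and Liebig [2] achieved exact certified removal for sum-product networks [3] trained with LearnSPN [4]. They measured savings of 10–58% over retraining, and they asked about pruned networks, richer leaves, and differentially private training. A private training method has since been proposed [5].

A learner that ignores its data is private and forgets perfectly. The real goal is therefore a learner that forgets cheaply and also predicts as well as a good SPN. LearnSPN is a heuristic. To our knowledge, no subexponential-time learner is known to compete with general SPNs of unknown structure, with or without privacy.

Earlier guarantees are of three kinds.

- *Statistical bounds* exist for tree-structured SPNs [6] and for learning circuit parameters [7]. Statistical learnability also implies private learnability [8]. These results do not provide an efficient search for a structure.
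- *Efficient algorithms* exist for special families, including trees [9], models of bounded treewidth [10], factor graphs of bounded degree [11], and mixtures of a constant number of product distributions [12].
- *Per-symbol guarantees* are closest to ours. Sharan, Kakade, Liang and Valiant [13] show that a window of $\log s/\alpha$ symbols predicts any hidden Markov model with $s$ states up to $\alpha$ per symbol. This is in the tradition of universal compression [14].

A window works because the order of the variables is known and is the same for every record. An SPN has no such order. It may group the variables differently for every record, in exponentially many ways. We show that a greedy learner can nevertheless compete with it, without ever finding these groupings.

Sections 2 and 3 recall SPNs and certified removal. Section 4 presents the learning and removal algorithms, Section 5 proves two lower bounds, and Section 6 lists open questions. Our contributions are the following.

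- We give a quasi-polynomial-time learner that is within $\alpha$ per variable of every SPN of a given size, on every data distribution (Theorem 1).
- The same learner is $\epsilon$-differentially private and admits 0-certified removal. A removal takes constant time with probability at least $1-\epsilon$, where $\epsilon$ can be inversely proportional to the number of records (Theorem 2).
- We prove a matching lower bound for statistical query algorithms (Theorem 3).
- We prove that the guarantee becomes NP-hard to achieve if the output must itself be an SPN (Theorem 4).

## 2 Sum-Product Networks

Each variable $i\in[d]$ comes with $A\ge2$ fixed densities $\omega_{i,1},\dots,\omega_{i,A}$, which we call *atoms*. For a categorical variable, the atoms are the point masses. Gaussian leaves are treated in Section 4.3. Let $\bar\omega_i$ be the average of the atoms of variable $i$, which we assume to be positive everywhere, and put $Q_0(x)=\prod_i\bar\omega_i(x_i)$.

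**Definition 1 (Sum-product network [3]).** An SPN is a rooted directed acyclic graph in which each node $v$ computes a density on a nonempty set $sc(v)$ of variables, its scope.

- A leaf has one variable and computes a mixture of the atoms of that variable.
- A sum node computes a mixture of its children, all of which have its scope.
- A product node computes the product of its children, whose scopes partition its own.

The root has scope $[d]$. The *size* is the number of nodes plus the number of edges.

We identify an SPN with the density $\Phi$ at its root. To sample from a node, follow one random child of each sum node and all children of each product node. Then draw an atom at each leaf reached, and draw a value from that atom. In particular, $\Phi$ is a mixture of products of atoms, so $\Phi\le A^dQ_0$.

The definition includes pruned networks. Over categorical variables it also covers Chow–Liu leaves, latent tree models, and hidden Markov models whose variables have been permuted, all at polynomial size.

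**Definition 2 (Competitive model).** A density $Q$ is *$(s,\alpha)$-competitive* on a distribution $P$ if every SPN $\Phi$ of size at most $s$ satisfies
$$\mathbb E_{x\sim P}\ln\frac{\Phi(x)}{Q(x)}\le\alpha d .$$

The left side is the log-loss of $Q$ minus that of $\Phi$. If $P$ is itself an SPN of size $s$, the condition says that $\mathrm{KL}(P\|Q)\le\alpha d$. We assume $s\ge d$ throughout. Running times count real arithmetic operations, random draws, and evaluations of atoms, $\exp$ and $\ln$.

## 3 Certified Removal

Two datasets are *neighbors* if one arises from the other by deleting one record.

**Definition 3 (0-certified removal [1]).** An algorithm $\mathcal U$ provides *0-certified removal* (0-CR) for a learner $\mathcal A$ if $\mathcal U(\mathcal A(X),x)$ and $\mathcal A(X\setminus\{x\})$ have the same distribution for every dataset $X$ and every $x\in X$.

As in [2], the removal algorithm may read the retained data.

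**Definition 4 (Differential privacy [15]).** A learner $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(X)\in\mathcal T]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal T]$ for all neighbors $X,X'$ and all sets $\mathcal T$ of models.

## 4 Learn a Competitive Model and Remove Data from It

We first bound every SPN in terms of a small dictionary of local patterns. We then show that, as long as our model is worse than the SPN, one of these patterns improves it. This yields the learning algorithm and, finally, the removal algorithm.

### 4.1 The Dictionary of an SPN

Fix an integer $1\le h\le d$. A *phrase* $c$ consists of a set $sc(c)$ of between $1$ and $2h$ variables and an atom $\omega_{i,c_i}$ for each of them. We write $\omega_c(x)=\prod_{i\in sc(c)}\omega_{i,c_i}(x_i)$. A *parse* is a set of phrases whose scopes partition $[d]$. Put
$$K=3s^2A^{2h},\qquad J=\lceil\log_2(8K)\rceil,\qquad\theta=\frac{6d}{h}\ln(5s).$$

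The next lemma is a probabilistic form of the reduction of arithmetic circuits to depth four [16, 17].

**Lemma 1.** Let $\Phi$ be an SPN of size at most $s$.

(a) $\Phi$ is bounded above by a sum of at most $(3s)^{3d/h}$ terms. Each term is a product of sub-probability densities over the blocks of some partition of $[d]$ into sets of size at most $2h$.

(b) There are a set $\mathcal C$ of at most $K$ phrases and weights $p_c\in\{2^{-1},\dots,2^{-J}\}$ with $\sum_{c\in\mathcal C}p_c\le\frac12$ such that, for all $x$,
$$\Phi(x)\le e^{\theta}\sum_{\text{parses }\mathcal P\subseteq\mathcal C}\ \prod_{c\in\mathcal P}p_c\,\omega_c(x).$$

*Proof.* Make all product nodes binary, and regard a product with one child as a sum. The resulting network has at most $s$ nodes.

We divide the sampling process into steps. A *step from $u$* starts at $v=u$ with an empty phrase and repeatedly applies the first rule that fits.

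1. If the phrase has more than $h$ variables, stop. The successor is $v$.
2. If $|sc(v)|\le h$, sample atoms for all variables of $v$, add them to the phrase, and stop. There is no successor.
3. If $v$ is a sum node, move to a child chosen according to the weights.
4. If both children of $v$ have more than $h$ variables, stop. Both children are successors.
5. Otherwise, sample atoms from the first child with at most $h$ variables, add them to the phrase, and move to the other child.

A step produces a possibly empty phrase with at most $2h$ variables. Its scope is $sc(u)$ without the scopes of the successors. Running a step from the root, and recursively from all successors, samples the atoms exactly as $\Phi$ does.

At most $d/h$ steps stop by rule 1. Suppose that $j$ steps stop by rule 4. Then exactly $j+1$ steps stop by rule 2. If $j\ge1$, these splits produce $j+1$ disjoint scopes of size greater than $h$. Hence $j+1\le d/h$, which also holds for $j=0$. There are therefore at most $3d/h$ steps.

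Label each step by its stopping rule and, for rules 1 and 4, by its final node $v$. There are at most $3s$ labels. Call the sequence of labels in depth-first order the *skeleton*. It determines the start node and the scope of each step. No skeleton is a prefix of another, so there are at most $(3s)^{3d/h}$ skeletons.

Let $q_u(o,c)$ be the probability that a step from $u$ has label $o$ and phrase $c$. Then
$$\Phi(x)=\sum_{\text{skeletons }z}\ \prod_{\text{steps }(u,o)\text{ of }z}\ \sum_cq_u(o,c)\,\omega_c(x).\tag{1}$$
A factor with empty scope is a constant at most $1$. Dropping these factors proves (a).

For (b), let $\mathcal C$ be the set of nonempty phrases that some step can produce. The pair $(u,o)$ determines the scope, so $|\mathcal C|\le K$. Let $p_c$ be the smallest power of two that is at least
$$\max\Big\{\frac1{8s}\sum_{u,o}q_u(o,c),\ \frac1{8K}\Big\}.$$
Then $\sum_cp_c\le2(\frac18+\frac18)=\frac12$, $p_c\ge2^{-J}$, and $q_u(o,c)\le8s\,p_c$.

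Fix a skeleton in (1) and expand its product. Different choices of phrases give different parses. The skeleton therefore contributes at most $(8s)^{3d/h}$ times the sum over parses in (b). Finally, $(24s^2)^{3d/h}\le e^\theta$. ∎

### 4.2 Revising a Model by a Patch

Lemma 1 does not yet give an algorithm. The dictionary is unknown, and summing over the parses of a general dictionary means counting exact covers. The following update avoids both problems.

Our models are autoregressive. They have the form $Q(x)=\prod_iy_i(x_i\mid x_{<i})$, where each conditional is a mixture of the atoms of variable $i$ with positive weights. For a phrase $c$, define
$$g_c(x)=\prod_{i\in sc(c)}\frac{\omega_{i,c_i}(x_i)}{y_i(x_i\mid x_{<i})}.$$
The function $Qg_c$ is again a density. It arises from $Q$ by replacing the conditionals on $sc(c)$ with the atoms of $c$.

**Definition 5 (Patch).** A *patch* is a pair $\chi=(c,\eta)$ of a phrase $c$ and a weight $\eta\in\{0,2^{-1},\dots,2^{-J}\}$. Applying it to $Q$ gives
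$$Q'=Q\cdot(1-\eta+\eta g_c).$$
Its *gain* at $x$ is $\gamma_\chi(x)=\ln(1-\eta+\eta g_c(x))=\ln(Q'(x)/Q(x))$.

The patched model has the same form as $Q$. Let $g_{c,<i}$ be the part of the product $g_c$ that belongs to variables before $i$, and put $w_i=\eta g_{c,<i}/(1-\eta+\eta g_{c,<i})<1$. Define
$$y_i'=(1-w_i)\,y_i+w_i\,\omega_{i,c_i}\quad\text{for }i\in sc(c),\qquad y_i'=y_i\quad\text{otherwise}.\tag{2}$$
Then $y_i'/y_i=(1-\eta+\eta g_{c,<i+1})/(1-\eta+\eta g_{c,<i})$, and the product of these ratios telescopes to $Q'/Q$. So (2) gives the conditionals of $Q'$. Consequently, a model obtained from $Q_0$ by $T$ patches can be evaluated and sampled exactly in time $O((d+Th)A)$.

Update (2) is related to prediction with specialists, which are experts that may abstain [18]. Greedy improvement of likelihood is familiar from feature induction and boosting [19, 20]. The next inequality connects these ideas to SPNs.

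**Lemma 2.** Let $\mathcal C$ and $(p_c)$ be as in Lemma 1(b). For every autoregressive model $Q$ and every $x$,
$$\sum_{c\in\mathcal C}\gamma_{(c,p_c)}(x)\ \ge\ \ln\frac{\Phi(x)}{Q(x)}-\theta-1.$$

*Proof.* A parse $\mathcal P$ contains every variable exactly once, so
$$\prod_{c\in\mathcal P}g_c(x)=\frac{\prod_{c\in\mathcal P}\omega_c(x)}{Q(x)}.$$
Expand the following product into its nonnegative terms, and keep only those indexed by parses. By Lemma 1(b),
$$\prod_{c\in\mathcal C}(1+p_cg_c(x))\ \ge\sum_{\text{parses }\mathcal P\subseteq\mathcal C}\ \prod_{c\in\mathcal P}p_cg_c(x)\ \ge\ e^{-\theta}\,\frac{\Phi(x)}{Q(x)}.$$
Moreover, $1-p_c+p_cg_c\ge(1-p_c)(1+p_cg_c)$ and $\prod_c(1-p_c)\ge1-\sum_cp_c\ge\frac12$. Taking logarithms finishes the proof. ∎

Every gain in Lemma 2 is that of a single patch applied to the same model $Q$. Although there may be exponentially many parses, the sum has at most $K$ terms. If $Q$ is far behind $\Phi$, one patch must therefore make substantial progress.

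### 4.3 LearnPatches

Let $\alpha,\epsilon\in(0,1]$ and assume $\alpha d\ge12\ln(5s)$. For smaller $\alpha$, our time bound is already exponential in $d$. Set
$$h=\lceil12\ln(5s)/\alpha\rceil,\qquad T=\lceil K\ln(dA)\rceil.$$
Then $h\le d$ and $\theta\le\alpha d/2$. The number $M$ of patches is at most $(J+1)(dA+1)^{2h}$.

The learner chooses each patch by the exponential mechanism [21]. Given the earlier patches $\chi_{<t}$, which define the model $Q_{t-1}$, let
$$\pi_X(\chi\mid\chi_{<t})\ \propto\ \exp\Big(\frac{\epsilon}{4T^2}\sum_{x\in X}\gamma_\chi(x)\Big),\tag{3}$$
where the gains refer to $Q_{t-1}$.

> **Algorithm 1: LearnPatches**
>
> **Input:** dataset $X$; parameters $s,\alpha,\epsilon$
>
> 1. For $t=1,\dots,T$: draw $\chi_t\sim\pi_X(\cdot\mid\chi_{<t})$ and apply it to $Q_{t-1}$ to obtain $Q_t$.
> 2. Return $Q_T$, represented by $(\chi_1,\dots,\chi_T)$.

**Theorem 1.** For $\beta\in(0,1)$, let
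$$n_0=128\,T^5\ln(8M/\beta)\le s^{O(\log A/\alpha)}\ln(2/\beta).$$
Let $P$ be any distribution, and let $X$ consist of $n\ge n_0/\epsilon$ independent samples from $P$. With probability at least $1-\beta$, the output of LearnPatches is $(s,\alpha)$-competitive on $P$.

Training takes time $n\,(dA)^{O(\log s/\alpha)}$. The model can be stored, evaluated and sampled at cost $s^{O(\log A/\alpha)}$.

*Proof.* Training evaluates $M$ gains on $n$ records in each of $T$ rounds. Together with (2), this gives the cost bounds.

**Gains are bounded.** Each conditional is a mixture of atoms, so every model is at most $A^dQ_0$. A patch multiplies the density by at least $\frac12$, so $Q_t\ge2^{-t}Q_0$. Hence every gain considered by the algorithm satisfies
$$|\gamma_\chi(x)|\le d\ln A+T\ln2\le2T.\tag{4}$$

**Each choice is nearly optimal.** There are at most $(2M)^T$ nonempty sequences of at most $T$ patches. For each sequence, consider the gain of its last patch. By Hoeffding's inequality, its empirical mean differs from its mean under $P$ by more than $1/(4K)$ with probability at most $2\exp(-n/(128T^2K^2))$. Since $K\le T$ and $n\ge n_0$, no such deviation occurs with probability at least $1-\beta/2$.

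In each round, (3) selects a patch whose empirical mean gain is more than $1/(2K)$ below the maximum with probability at most
$$M\exp\big(-\epsilon n/(8T^2K)\big)\le\beta/(2T).$$
So with probability at least $1-\beta$, the expected gain of every chosen patch is within $1/K$ of the best expected gain in its round. We condition on this event, which does not depend on $\Phi$.

**The gap contracts.** Fix an SPN $\Phi$ of size at most $s$, and put
$$\Gamma_t=\max\Big\{0,\ \mathbb E_P\ln\frac{\Phi}{Q_t}-\theta-1\Big\}.$$
We have $\Gamma_0\le d\ln A$. In round $t$, some patch has expected gain at least $\Gamma_{t-1}/K$. If $\Gamma_{t-1}>0$, this follows by taking expectations in Lemma 2. Otherwise, a patch of weight $0$ will do. Applying a patch lowers $\mathbb E_P\ln(\Phi/Q)$ by its expected gain, so
$$\Gamma_t\le(1-1/K)\,\Gamma_{t-1}+1/K.$$
Thus $\Gamma_T\le e^{-T/K}d\ln A+1\le2$, and $\mathbb E_P\ln(\Phi/Q_T)\le\theta+3\le\alpha d$. ∎

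The theorem extends in three directions.

*Gaussian leaves.* Consider leaves $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le R$ and $1/R\le\sigma\le R$. A grid of $A=\mathrm{poly}(R/\alpha)$ Gaussian atoms contains, for each such leaf, an atom with $|\mu'-\mu|\le\alpha\sigma$ and $1+\alpha\le\sigma'/\sigma\le(1+\alpha)^2$. The ratio of the leaf to this atom is at most
$$\frac{\sigma'}{\sigma}\exp\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\le e^{3\alpha}.$$
Replacing every leaf gives an SPN $\Phi'$ with $\Phi\le e^{3\alpha d}\Phi'$. So Theorem 1 holds against these networks with error $4\alpha$ per variable.

*Missing values.* On an incomplete record, run (2) over the observed variables only, and restrict $g_c$ to them. Integrating Lemma 1(b) over the missing variables proves Lemma 2 with $\Phi$ replaced by its marginal. Theorem 1 then holds against the marginal likelihood of every SPN, for any distribution of incomplete records.

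*Negative weights.* Let $\Phi$ be a distribution on categorical variables. Suppose that there is a binary tree on the variables such that $\Phi$, viewed as a matrix across any edge of the tree, has rank at most $r$. This covers tree tensor networks with real parameters of either sign.

The steps of Lemma 1 cut the tree into at most $3d/h$ blocks. Each block is a subtree or the difference of two nested subtrees. Hence $\Phi\in\bigotimes_BV_B$, where $V_B$ is a space of functions of $x_B$ of dimension at most $r^2$. By Auerbach's lemma, $V_B$ has a basis $(f_{B,j})_j$ with $\|f_{B,j}\|_1=1$ whose dual functionals have supremum norm $1$. The coefficients of $\Phi$ in the product basis are then at most $\|\Phi\|_1=1$ in absolute value. So $\Phi\le\prod_B\sum_j|f_{B,j}|$, and the masses of these factors sum to at most $dr^2$. Rounding as before gives Lemma 1(b), and hence Theorem 1, with $s=dr^2$.

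### 4.4 UnlearnPatches

Put $\lambda=e^{-\epsilon/T}$. By (4), adding or deleting a record changes each exponent in (3) by at most $\epsilon/(2T)$. For all neighbors $X,X'$ and all patch sequences, it follows that
$$\pi_{X'}(\chi\mid\chi_{<t})\ \ge\ \lambda\,\pi_X(\chi\mid\chi_{<t}).\tag{5}$$
We remove a record by coupling the two training runs, following Ullah et al. [22]. Since (5) holds pointwise, the decision to keep the model needs no access to the data.

> **Algorithm 2: UnlearnPatches**
>
> **Input:** model $(\chi_1,\dots,\chi_T)$; record $x\in X$. Let $X'=X\setminus\{x\}$.
>
> 1. Draw $\tau\in\{1,2,\dots\}$ with $\Pr[\tau>t]=\lambda^t$.
> 2. If $\tau>T$, return the model unchanged.
> 3. Keep $\chi_{<\tau}$, and redraw $\chi_\tau$ from $\big(\pi_{X'}(\cdot\mid\chi_{<\tau})-\lambda\pi_X(\cdot\mid\chi_{<\tau})\big)/(1-\lambda)$.
> 4. Draw the remaining patches as in Algorithm 1 on $X'$, and return the result.

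**Theorem 2.** LearnPatches is $\epsilon$-differentially private, and UnlearnPatches provides 0-CR for it. With probability $e^{-\epsilon}\ge1-\epsilon$, a removal takes constant time and reads no data. Otherwise it costs at most a constant number of training runs.

*Proof.* Multiplying (5) over the $T$ rounds proves privacy. Inequality (5) also shows that line 3 samples from a probability distribution. Line 2 returns with probability $\lambda^T=e^{-\epsilon}$.

For exactness, fix a sequence $(\chi_1,\dots,\chi_T)$. Write $a_t=\lambda\pi_X(\chi_t\mid\chi_{<t})$ and $b_t=\pi_{X'}(\chi_t\mid\chi_{<t})$. Summing over the values of $\tau$, training on $X$ followed by removal returns this sequence with probability
$$\prod_{t\le T}a_t+\sum_{t\le T}\Big(\prod_{j<t}a_j\Big)(b_t-a_t)\Big(\prod_{j>t}b_j\Big)=\prod_{t\le T}b_t.$$
The right side is its probability under training on $X'$. ∎

Nothing is stored except the model and the retained data. By induction, exactness holds for every sequence of requests chosen independently of the algorithm's randomness. Insertions work in the same way, because (5) is symmetric in $X$ and $X'$.

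**Corollary 1.** Given $n\ge2n_0$ independent samples, set $\epsilon=2n_0/n$. After any fixed sequence of at most $n/2$ record indices has been removed, the model is $(s,\alpha)$-competitive with probability at least $1-\beta$. The expected cost of each removal is an $O(n_0/n)$ fraction of the cost of training, and so is bounded independently of $n$.

*Proof.* By Theorem 2, the model is distributed as if it had been trained on the remaining records, of which there are at least $n_0/\epsilon$. Theorem 1 gives the accuracy. The cost of training is linear in $n$. ∎

## 5 Lower Bounds

Theorem 1 uses quasi-polynomial time, and its output is not an SPN. We now give a lower bound for each of these features. For the sample size, [13] already gives conditional evidence that efficient learners need $A^{\Omega(\log s/\alpha)}$ samples, even for hidden Markov models.

### 5.1 The Running Time

A *statistical query algorithm* [23] accesses $P$ only by submitting functions $\varphi$ with values in $[-1,1]$. It receives $\mathbb E_P\varphi$ up to an additive tolerance. The proof of Theorem 1 needs only estimates of expected gains. For binary variables, it therefore gives an algorithm with $d^{O(\log s/\alpha)}$ queries of tolerance $s^{-O(1/\alpha)}$.

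Like the lower bounds of [13], ours uses parity checks. Here the difficulty comes from the unknown grouping of the variables.

**Theorem 3.** Let $d\ge2$, $r$ and $b$ be integers with $r\ge\log_2d$, $16r\le b\le\sqrt d$, $4\mid b$ and $b\mid d$. Put $s=12d\,2^r$ and $\alpha=r/(2b)$, so that $b=\Theta(\log s/\alpha)$.

Suppose that, for every SPN $P$ of size at most $s$ on $\{0,1\}^d$, a statistical query algorithm with tolerance $d^{-b/128}$ outputs a distribution $Q$ with $\mathrm{KL}(P\|Q)\le\alpha d$ with probability at least $2/3$. Then it makes at least $\frac12d^{\,b/128}$ queries.

*Proof.* Put $m=d/b$ and $\rho=d^{-b/128}$. The assumptions imply $r\ge8$, $b\ge128$ and $m\ge\sqrt d\ge128$.

**The hard family.** Choose $H\in\mathbb F_2^{r\times b}$ such that every nontrivial combination of its rows has weight in $[b/4,3b/4]$. A random matrix fails with probability at most $2^{r+1}e^{-b/8}<1$.

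Draw $m$ independent uniform vectors from the kernel of $H$ and concatenate them. Permute the coordinates by a permutation $\sigma$. Then flip each bit independently with probability $\nu<\frac12$, where the binary entropy of $\nu$ is $\alpha/4$ nats. Call the resulting distribution $P_\sigma$.

This distribution is an SPN. For each position and each feasible partial syndrome, use one sum node with at most two product children. Each child multiplies a noisy leaf with the node for the next position and the updated syndrome. Joining the $m$ blocks by a product gives size at most $9d\,2^r+3d+1\le s$.

**One query reveals little.** Let $U$ be the uniform distribution, let $\sigma$ be uniformly random, and fix $\varphi$. Let $\mathcal W$ be the set of vectors whose $m$ blocks all lie in the row space of $H$. Fourier expansion gives
$$\mathbb E_{P_\sigma}\varphi-\mathbb E_U\varphi=\sum_{0\ne w\in\mathcal W}(1-2\nu)^{|w|}\,\hat\varphi(\sigma w).$$
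The vector $\sigma w$ is uniform among the vectors of weight $|w|$. By Parseval's identity, $\mathbb E_\sigma|\hat\varphi(\sigma w)|\le\binom d{|w|}^{-1/2}$.

If $w$ has $j$ nonzero blocks, then $|w|$ and $d-|w|$ are both at least $jb/4$. Hence $\binom d{|w|}\ge(4m/j)^{jb/4}$. The number of such $w$ is at most $\binom mj2^{rj}\le(4m/j)^{j(1+r/2)}$, and $1+r/2\le b/16$. Since $(4m/j)^j\ge4m$ for $1\le j\le m$, we obtain
$$\mathbb E_\sigma\big|\mathbb E_{P_\sigma}\varphi-\mathbb E_U\varphi\big|\le\sum_{j=1}^m(4m/j)^{-jb/16}\le(4m)^{-b/32}\le\rho^2.$$
By Markov's inequality, the two expectations differ by more than $\rho$ with probability at most $\rho$.

**Few queries give a poor model.** Fix the coins of an algorithm that makes $q$ queries, and answer them with expectations under $U$. The queries and the output $Q$ are then independent of $\sigma$. Add one more function,
$$\varphi_*(x)=\tfrac1d\max\{0,\ln(2^dQ(x))\}\in[0,1],$$
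which satisfies $\mathbb E_U\varphi_*\le1/d$.

With probability at least $1-(q+1)\rho$ over $\sigma$, all answers are valid for $P_\sigma$, and $\mathbb E_{P_\sigma}\ln(2^dQ)\le1+d\rho\le2$. The entropy of $P_\sigma$ is at most $(d-rm)\ln2+\alpha d/4$, and $rm=2\alpha d\ge1024$. On this event,
$$\mathrm{KL}(P_\sigma\|Q)\ge(2\ln2-\tfrac14)\,\alpha d-2>\alpha d.$$
Success with probability $2/3$ therefore requires $(q+1)\rho\ge2/3$, and hence $q\ge1/(2\rho)$. ∎

### 5.2 Returning an SPN

Likelihood maximization is known to be hard for polytrees [24] and for networks of fixed treewidth [25]. The next theorem allows the output to be an arbitrary SPN, even one that is much larger than the SPN it competes with.

**Theorem 4.** There are constants $A$, $C$ and $\alpha>0$ with the following property. Suppose that a randomized algorithm, given samples from any distribution $P$ on $[A]^d$, outputs with probability at least $2/3$ an SPN that is $(Cd,\alpha)$-competitive on $P$. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial-time algorithm.

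We use two known facts.

- *Gap satisfiability* [26]. For some $\zeta>0$, the following is NP-hard. Given a 3-CNF formula in which each variable occurs at most five times, distinguish the case that it is satisfiable from the case that at most a $1-\zeta$ fraction of its clauses can be satisfied.
- *Shearer's inequality for relative entropy* [27]. Let $\mu$ be a product distribution, and let each coordinate belong to at most $\Delta$ of the sets $I_1,I_2,\dots$ Then every distribution $\mu'$ satisfies $\sum_j\mathrm{KL}(\mu'_{I_j}\|\mu_{I_j})\le\Delta\,\mathrm{KL}(\mu'\|\mu)$.

*Proof.* In this proof, entropies and losses are measured in bits.

**The graph.** Take a formula with $k$ clauses. Let $G_0$ have one vertex for each occurrence of a literal, a triangle for each clause, and an edge between any two opposite literals. Its degrees are at most $6$. Its independence number is the largest number of simultaneously satisfiable clauses.

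We apply a random blow-up, similar to that of [28]. Put $\xi=\zeta/16$, $D=\lceil2/\xi^2\rceil$ and $\Delta=6D$. Let $m=\lceil(C_1k)^{2/\xi}\rceil$ for a large constant $C_1$. Replace each vertex of $G_0$ by a *cloud* of $m$ vertices, and each edge by $D$ independent random perfect matchings between the two clouds. The resulting multigraph $G$ has $N=3km$ vertices and degrees at most $\Delta$. For large $k$, it has the following properties with probability at least $0.99$.

- **(E)** Any two sets of at least $\xi m$ vertices in adjacent clouds are joined by an edge.
- **(S)** Any set of $j\le\sqrt m$ vertices spans at most $(1+\xi)j$ edges.

Property (E) fails with probability at most $9k\,4^me^{-\xi^2Dm}=o(1)$. For (S), put $t=\lceil(1+\xi)j\rceil$. The failure probability at size $j$ is at most
$$\binom Nj\binom{D\binom j2}{t}\Big(\frac2m\Big)^t\le\Big[3e^2Dk\,\big(eD/\sqrt m\big)^{\xi}\Big]^j.$$
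The sum of these bounds is below $0.005$ if $C_1$ is large enough. Assume (E) and (S) from now on.

**The distribution.** There is one variable for each half-edge of $G$, so $d\le\Delta N$. Each variable is a string of $\Delta$ bits. We generate the bits by the following independent *constraints*, which use disjoint bit positions.

- The two halves of each edge share one uniform bit. This constraint has weight $1$.
- The half-edges at a vertex $v$ each receive $\deg(v)-2$ bits. These strings are uniform subject to their bitwise sum being zero. This constraint has weight $\deg(v)-2$.

Unused bits are zero. This defines an efficiently samplable distribution $P$.

Let $Y\sim P$, $H_1=\sum_iH(Y_i)$ and $W=\sum_v(\deg(v)-2)$. For a partition $\Pi$ of the variables, let $\mathrm{kept}(\Pi)$ be the total weight of the constraints that lie within a single block. Any proper subset of the bits in a parity check is uniform, so
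$$\sum_{B\in\Pi}H(Y_B)=H_1-\mathrm{kept}(\Pi).\tag{6}$$

**Case 1: the formula is satisfiable.** Choose one true literal in each clause, and let $S$ be the union of their clouds. Then $S$ is independent in $G$, and $|S|=km$.

The other two clouds of a clause span a bipartite graph with a perfect matching, so each of its components has equally many vertices on both sides. By (E), the components cannot be divided into two groups that each have at least $\xi m$ vertices per side. Hence one component has more than $(1-\xi)m$ vertices per side. It follows that $G-S$ has at most $k(\xi m+1)\le2\xi km$ components.

Keep the vertex constraints outside $S$, the edges of a spanning forest of $G-S$, and all edges that touch $S$. Their total weight is at least
$$W-\sum_{v\in S}(\deg(v)-2)+(N-|S|-2\xi km)+\sum_{v\in S}\deg(v)=W+N+(1-2\xi)km.$$
Let $\Phi$ be uniform on the assignments that satisfy the kept constraints and whose unused bits are zero. Its factor graph is a forest with bounded degree and bounded alphabet. So $\Phi$ is an SPN of size at most $Cd$ for a constant $C$. Its log-loss on $P$ is at most
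$$H_1-W-N-(1-2\xi)km.\tag{7}$$

**Case 2: at most $(1-\zeta)k$ clauses can be satisfied.** Let $\Pi$ be a partition into blocks of size at most $\sqrt m$. Let $S$ be the set of vertices whose constraints are not kept, and let $e(S)$ be the number of edges inside $S$.

Applying (S) within each block shows that at most $(1+\xi)(N-|S|)$ kept edges avoid $S$. Exactly $\sum_{v\in S}\deg(v)-e(S)$ edges touch $S$. Therefore
$$\mathrm{kept}(\Pi)\le W+N+\xi N+|S|-e(S).$$
Deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $|S|-e(S)$. By (E), the clouds in which this set has at least $\xi m$ vertices are independent in $G_0$. Thus $|S|-e(S)\le(1-\zeta)km+\xi N$, and
$$\mathrm{kept}(\Pi)\le W+N+(1-\zeta+6\xi)km.\tag{8}$$

Now let $\Psi$ be any SPN of size at most $2^{d^{1/4}}$. Apply Lemma 1(a) with $h=\lfloor\sqrt m/2\rfloor$. Since $d=O(m^{1+\xi/2})$, the number of terms is at most $2^L$ with $L=o(d)$. Let $\Pi_z$ be the partition of term $z$, and let $Z$ be the index of the largest term at $Y$. Cross-entropy is at least entropy, so
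$$\mathbb E[-\log_2\Psi(Y)]\ \ge\ \sum_z\Pr[Z=z]\sum_{B\in\Pi_z}H(Y_B\mid Z=z)-L.$$

Each $Y_B$ is uniform on its support. Hence $H(Y_B)-H(Y_B\mid Z=z)$ is the relative entropy of its conditional law with respect to its unconditional law. Moreover, $Y_B$ is a function of the independent constraints that touch $B$, and each constraint touches at most $\Delta$ blocks. Data processing and Shearer's inequality give
$$\sum_{B\in\Pi_z}\big(H(Y_B)-H(Y_B\mid Z=z)\big)\le\Delta\log_2\frac1{\Pr[Z=z]}.$$
The right side averages to $\Delta H(Z)\le\Delta L$. By (6) and (8), the log-loss of $\Psi$ is at least
$$H_1-W-N-(1-\zeta+6\xi)km-o(d).\tag{9}$$

**Deciding the formula.** The bounds (7) and (9) differ by $\zeta km/2-o(d)\ge\zeta d/(6\Delta)-o(d)$. Put $\alpha=\zeta/(30\Delta)$ and run the assumed learner on $P$. For large $d$, its output has size far below $2^{d^{1/4}}$.

Mix the output equally with the uniform distribution. This adds $O(d)$ to its size and at most one bit to its loss, and it bounds the loss of every record by $O(d)$. Polynomially many samples then estimate the loss within $o(d)$. Comparing the estimate with the midpoint of (7) and (9), without the $o(d)$ term, distinguishes the two cases with probability at least $0.6$. ∎

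## 6 Conclusion and Future Work

We have shown that one can predict within $\alpha$ per variable of every SPN of a given size without knowing its structure. The learner is differentially private and removes records exactly. Its running time has the optimal exponent among statistical query algorithms. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that returns an SPN, including LearnSPN, has the same guarantee.

The results have limits. The exponents are too large for direct use, and practical versions would need a heuristic search for patches. The model has exact likelihoods and exact sampling, but it does not offer the mutually consistent marginals of an SPN. The removal guarantee does not cover requests that depend on earlier published models.

Two questions seem especially natural. First, the hard distributions of Theorem 4 are not themselves small SPNs. If the data do come from a small SPN, can an SPN with error $\alpha$ per variable be found in quasi-polynomial time? Second, an additive error of $\alpha d$ is weak for data of very low entropy. Can it be replaced by a factor $1+\alpha$ in the log-loss?
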